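\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{A Short Proof of Social Learning\\ on the Celebrities Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bayesian agents with binary private signals decide one by one, in a uniformly random order that they do not observe, and each sees the earlier actions of her neighbors. Bahar, Arieli, Smorodinsky and Tennenholtz showed that if the network is a complete bipartite graph with a suitable number of `celebrities' on one side and sufficiently many `commoners' on the other, then almost everyone decides correctly. We give a short proof of this theorem, valid in every equilibrium. Instead of working out how agents interpret their neighbors, it compares each agent with the majority that she sees.
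\end{abstract}

\section{Introduction}

Someone who sees a hundred acquaintances buy the same product may be looking at a hundred independent opinions, or at one opinion and ninety-nine copies. Unless she knows who decided first, it is hard for her to tell which.

This is the problem faced by the agents of \citet{BAST}. In their \emph{celebrities graph}, a few celebrities are linked to all other agents, the commoners, and there are no further links. Their main theorem says that under a uniformly random arrival order this graph leads almost all of a large society to the correct action. The informal reason is that the commoners who precede all celebrities act independently, the first celebrity learns the truth from them, and the others follow her.

Turning this into a proof is delicate. The first celebrity does not know that she is first, and a commoner does not know which celebrity to follow. Nor can the equilibrium be computed date by date, since early and late arrivals use the same strategies and each side's best reply depends on the other's.

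\subsection{Our contributions}

We prove the theorem without determining the equilibrium. Our tool is that, on any event she can recognize, a rational agent errs no more often than the majority she sees. We use it three times.
\begin{itemize}
\item A celebrity who sees the margin typical of independent signals is rarely wrong. This covers the first celebrity.
\item A commoner who sees unanimous celebrities is rarely wrong, because the first celebrity is among them.
\item The mistakes of later celebrities are bounded in terms of earlier mistakes. This gives a linear recursion that starts at zero.
\end{itemize}
The proof also yields the exact limiting share of mistakes for each fixed number of celebrities.

The original paper deduces two more theorems, for adversarial and arbitrary orders, by relabeling the agents while holding their decision rules fixed. We include that deduction, under the same convention. It also supplements its theorems with an explicit population size, polynomial in $1/\epsilon$, for an error share of $\epsilon$. We do not recover that estimate, as our constants are exponential in the number of celebrities.

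\subsection{Related literature}

Information cascades were identified by \citet{Banerjee} and \citet{BHW}. The remedy of letting some `guinea pigs' decide in isolation goes back to \citet{Smith} and \citet{Sgroi}.

The only earlier proof we know of for an unobserved order is that of \citet[Theorem 3.2]{BAST}, which uses eight lemmas and a corollary. It bounds the arrival time of the first celebrity from both sides, computes best replies with the positions of the early agents taken as given, and uses the size of the minority to argue that celebrities can infer enough about those positions. We need none of these steps, although we keep its idea that the split of the observed actions is informative about the guinea pigs.

\citet{ASS} study the same model. They point out that equilibria need not be unique or have a sequential structure, and they give only the informal argument for the celebrities graph, describing the formal one as tricky. \citet{Lu} and \citet{Guo} also discuss this graph, but their Bayesian agents know the order, which removes the difficulty addressed here.

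Bounding a Bayesian agent's error by that of a simple imitation rule is a standard device. See \citet{BF}, \citet{ADLO} and, for agents unsure of their position, \citet{MR}. \citet{ASS} use a majority rule in this way on other graphs. Our recursion is solved as in the discrete Gr\"onwall inequality.

\section{Model}

We use the model of \citet{BAST}. There are $N$ agents on the vertices of a graph, and finitely many issues $k$ with weights $\lambda^k>0$ summing to one. The issues are independent, and each is played as a separate game of the following form.

A state $\theta\in\{0,1\}$ is drawn uniformly. Given $\theta$, the agents receive independent binary signals, each equal to $\theta$ with probability $\frac12+\delta$, where $0<\delta<\frac12$ is fixed throughout. The agents arrive in an order drawn independently of the state and the signals. Unless stated otherwise, this order is uniform. On arrival, an agent sees her signal, which of her neighbors have already acted, and their actions. She sees nothing else.\footnote{This is also how \citet{ASS} formalize the model. Section~\ref{sec:date} treats the variant in which she also sees the date.} She then chooses an action in $\{0,1\}$, and she \emph{errs} if it differs from $\theta$.

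In an \emph{equilibrium}, each agent's strategy minimizes her probability of erring, given the strategies of the others. We allow asymmetric strategies and any tie-breaking rule, including the use of private coins.

\begin{definition}
A graph is \emph{$\epsilon$-efficient} under given strategies if, conditional on every vector of states, the $\lambda$-weighted average over issues of the expected share of erring agents is less than $\epsilon$.
\end{definition}

\begin{definition}
A \emph{celebrities graph} is a complete bipartite graph with $M$ \emph{celebrities} on one side and $Q=N-M$ \emph{commoners} on the other. The family of these graphs is denoted $\mathcal H(N,M)$.
\end{definition}

\section{Results}

\begin{theorem}\label{thm:main}
Let the arrival order be uniform. For every $\epsilon>0$ there are $M(\epsilon)$ and $\hat N(\epsilon)$ such that, for $N>\hat N(\epsilon)$, every graph in $\mathcal H(N,M(\epsilon))$ is $\epsilon$-efficient in every equilibrium, whatever the issues and their weights.

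More precisely, fix any $M\ge1$ and let $N\to\infty$. On each issue and in each state, the expected share of erring agents tends to
\[
\frac{\frac12-\delta}{M+1},
\]
uniformly over equilibria. Hence $M(\epsilon)=\lceil 1/(2\epsilon)\rceil$ suffices.
\end{theorem}

The first paragraph is Theorem 3.2 of \citet{BAST}, whose proof takes $M=\frac8\epsilon\ln\frac4\epsilon$. As there, $\hat N$ also depends on $\delta$.

Their Theorems 3.3 and 3.5 concern other distributions of the order. The proofs (see their Lemmas 4.6 and 4.11) treat an agent's decision rule as unaffected by that distribution. We make this convention explicit, and make no claim about agents who re-optimize against a known non-uniform distribution.

\begin{corollary}\label{cor:orders}
Let $N>\hat N(\epsilon/2)$. Fix a graph in $\mathcal H(N,M(\epsilon/2))$ and an equilibrium for the uniform order, and suppose that whoever is placed at a vertex plays that vertex's strategy. For arbitrary distributions of the arrival orders:
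\begin{enumerate}
\item placing the agents on the vertices uniformly at random, independently of the orders, is $\epsilon$-efficient;
\item some deterministic placement is $\epsilon$-efficient.
\end{enumerate}
\end{corollary}

\noindent\textbf{Proof intuition.} If the first celebrity sees $n$ commoners, the truth leads among them by about $2\delta n$. This margin could mislead her only if later celebrities often saw the \emph{wrong} action lead by that same margin. That would be a coincidence. Sliding all the celebrities together along the order changes the number of guinea pigs, and few positions give the required count. So the first celebrity is correct, and therefore commoners seldom go against unanimous celebrities. A wrong majority then almost always requires an earlier mistake by a celebrity, while celebrities make mistakes only as often as they face wrong majorities. Neither can get started.

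\section{Detailed proofs}

Fix $M$, one issue and any equilibrium. All asymptotic notation refers to $N\to\infty$, with bounds that are uniform over equilibria.

\subsection{Auxiliary results}

Give an action or a signal the \emph{score} $+1$ if it equals $\theta$, and $-1$ otherwise. Let $\Delta_i$ be the total score of the actions that agent $i$ sees. She does not know $\Delta_i$, but she does know the margin $|\Delta_i|$.

\begin{observation}\label{obs}
If the event $A$ is determined by what agent $i$ sees, then
\[
\Prob(A,\ i\text{ errs})\le \Prob(A,\ \Delta_i\le0).
\]
\end{observation}

\begin{proof}
Otherwise she would gain by following the majority she sees whenever $A$ occurs, with ties broken arbitrarily.
\end{proof}

A commoner who precedes all celebrities is a \emph{guinea pig}. She sees nobody, which tells her nothing about $\theta$, so she follows her signal. Let $G$ be the number of guinea pigs.

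Let $S_n$ be the total score of the \emph{signals} of the first $n$ commoners. It is a sum of independent variables with mean $2\delta$ and variance at most $1$. Put $w=N^{2/3}$ and
\[
T=\{\,|S_n-2\delta n|\le w\ \text{ for all } 0\le n\le Q\,\}.
\]
By Kolmogorov's inequality,\footnote{For independent $X_1,\dots,X_Q$ with mean zero, $\Prob(\max_n|X_1+\dots+X_n|>w)\le w^{-2}\sum_j\operatorname{Var}X_j$.} $\Prob(T^c)\le N/w^2=N^{-1/3}$.

\subsection{The uniform order}

\begin{lemma}\label{lem:first}
The first celebrity to arrive errs with probability $O(N^{-1/3})$.
\end{lemma}

\begin{proof}
For a celebrity $c$, let $n_c$ be the number of commoners she sees, and let $A_c$ be the event that $|\Delta_c|$ is within $w$ of $2\delta n_c$. If $T$ occurs and $c$ is first, then $A_c$ occurs. By Observation~\ref{obs},
\[
\Prob(A_c,\ c\text{ errs})\le\Prob(A_c,\ \Delta_c\le 0)\le \Prob(|\Delta_c+2\delta n_c|\le w).
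\]
It therefore suffices to show that the last probability is $O(N^{-1/3})$ for each of the $M$ celebrities.

The \emph{block} is the ordered list of agents from the first celebrity to the last, inclusive. Condition on the state, on every agent's signal and private coins, and on the block, but not on where the block starts. All starting positions remain equally likely, so no value of $G$ is more likely than $G=0$.

Write
\[
\Delta_c+2\delta n_c=S_G+2\delta G+R,
\]
where $R$ is the contribution of the commoners in the block who precede $c$. The conditioning fixes which celebrities each of these commoners sees, so their actions are determined by the $M$ actions of the celebrities. Hence $R$ has at most $2^M$ possible values.

On $T$, the inequality $|\Delta_c+2\delta n_c|\le w$ implies $|4\delta G+R|\le2w$. This confines $G$ to a set of at most $2^M(w/\delta+1)$ integers, which is determined by the conditioning. Averaging over the conditioning, and using $\Prob(G=0)=M/N$, we get
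\[
\Prob(|\Delta_c+2\delta n_c|\le w)\le \Prob(T^c)+2^M\Big(\frac w\delta+1\Big)\frac MN=O(N^{-1/3}).\qedhere
\]
\end{proof}

Let $Y$ be the number of commoners who see a nonempty, unanimous set of celebrities and err. The majority that such a commoner sees is the action of the first celebrity. So Observation~\ref{obs} and Lemma~\ref{lem:first}, summed over the commoners, give
\begin{equation}\label{eq:Y}
\E Y=O(N^{2/3}).
\end{equation}

\begin{lemma}\label{lem:all}
The probability that some celebrity errs tends to zero.
\end{lemma}

\begin{proof}
Let $b_n$ be the probability that some celebrity sees fewer than $n$ commoners and errs, so that $b_0=0$. Let $D_n$ be the total score of the \emph{actions} of the first $n$ commoners.

If no celebrity errs before the $n$th commoner, then each of the first $n$ commoners follows her signal, is correct, or is counted in $Y$. In that case $D_n\ge S_n-2Y$. Therefore
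\[
\Prob(D_n\le0)\le b_n+\eta_n,\qquad\text{where }\eta_n=\Prob(S_n\le 2Y).
\]
On $T$, the inequality $S_n\le2Y$ requires $n\le(2Y+w)/(2\delta)$. By \eqref{eq:Y},
\[
\sum_{n=0}^{Q}\eta_n\le N\,\Prob(T^c)+1+\frac{2\,\E Y+w}{2\delta}=O(N^{2/3}).
\]

The state and the history up to and including the $n$th commoner determine $D_n$. Given these, a celebrity who has not yet arrived precedes all the remaining commoners with probability $1/(Q-n+1)$. Thus Observation~\ref{obs} gives, for each celebrity $c$,
\[
\Prob(n_c=n,\ c\text{ errs})\le\Prob(n_c=n,\ D_n\le0)\le\frac{\Prob(D_n\le0)}{Q-n+1}.
\]
Summing over $c$,
\begin{equation}\label{eq:rec}
b_{n+1}\le b_n+\frac{M}{Q-n+1}\,(b_n+\eta_n).
\end{equation}

Fix $\gamma\in(0,1)$ and let $m=\lceil(1-\gamma)Q\rceil$. For $n<m$ the fraction in \eqref{eq:rec} is at most $M/(\gamma Q)$. Since $(1+M/(\gamma Q))^Q\le e^{M/\gamma}$, iteration gives
\[
b_m\le e^{M/\gamma}\,\frac{M}{\gamma Q}\sum_{n=0}^Q\eta_n\longrightarrow0.
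\]
Each $n_c$ is uniform on $\{0,\dots,Q\}$, so some celebrity sees $m$ or more commoners with probability at most $M\gamma+o(1)$. As $\gamma$ is arbitrary, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If no celebrity errs, then every erring agent is a guinea pig or is counted in $Y$. By \eqref{eq:Y} and Lemma~\ref{lem:all}, the expected number of erring agents other than guinea pigs is $o(N)$. Conditioning on a state at most doubles this number.

In either state, a commoner is a guinea pig with probability $1/(M+1)$, and then errs with probability $\frac12-\delta$. This gives the stated limit, which is less than $\epsilon$ when $M\ge1/(2\epsilon)$. The convergence is uniform over equilibria and all issues are independent copies of the same game. So one $\hat N$ serves for every issue, and hence for every weighted average of issues.
\end{proof}

\subsection{Adversarial and arbitrary orders}

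The following relabeling and averaging argument is that of \citet{BAST}.

\begin{proof}[Proof of Corollary~\ref{cor:orders}]
For a placement $\tau$, let $e^k_j(\tau)$ be the expected share of erring agents on issue $k$ in state $j$. If $\tau$ is uniform, the \emph{vertices} arrive in uniform order, whatever the order of the agents. Theorem~\ref{thm:main} then gives $\E\,e^k_j(\tau)<\epsilon/2$ for all $k$ and $j$, which proves the first claim. It follows that some $\tau$ satisfies $\sum_k\lambda^k(e^k_0(\tau)+e^k_1(\tau))<\epsilon$. This sum bounds the weighted share of mistakes for every vector of states, which proves the second claim.
\end{proof}

\section{Agents Who See the Date}\label{sec:date}

One may also read the model as letting each agent see her own arrival date $t\in\{1,\dots,N\}$. Theorem~\ref{thm:main} holds under this reading too. The sliding argument of Lemma~\ref{lem:first} no longer applies, but the recursion now suffices by itself.

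Let $\beta_t$ be the probability that some celebrity errs before date $t$. Let $Y_t$ count the commoners who act before $t$, see a celebrity, and err. Apply Observation~\ref{obs} to the event that commoner $i$ acts before $t$ and sees a celebrity. On this event, $\Delta_i\le0$ requires a celebrity's mistake before $t$. Fewer than $t$ commoners act before $t$, so summing over $i$ gives $\E Y_t\le t\beta_t$.

Let $N$ be large and $t\ge t_0=\lceil2w/\delta\rceil$. On $T$, the actions of the commoners who arrive before $t$ have total score at least
\[
2\delta(t-1-M)-w-2Y_t\ge\delta t-2Y_t.
\]
By Markov's inequality, this score is nonpositive with probability at most $2\beta_t/\delta+N^{-1/3}$. Given the state and the past, a celebrity who has not yet arrived comes at date $t$ with probability $1/(N-t+1)$. Applying Observation~\ref{obs} to her arrival at $t$ and summing over celebrities gives
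\[
\beta_{t+1}\le\beta_t+\frac{M}{N-t+1}\Big(\frac2\delta\,\beta_t+N^{-1/3}\Big).
\]
Also $\beta_{t_0}\le Mt_0/N=O(N^{-1/3})$. Iterating up to date $(1-\gamma)N$ and letting $\gamma\to0$, as in Lemma~\ref{lem:all}, shows that $\beta_{N+1}\to0$. Hence $\E Y_{N+1}=o(N)$, and the proof of Theorem~\ref{thm:main} goes through with $Y_{N+1}$ in place of $Y$.

\begin{thebibliography}{11}

\bibitem[Acemoglu et~al.(2011)]{ADLO}
D.~Acemoglu, M.~A. Dahleh, I.~Lobel, and A.~Ozdaglar.
\newblock Bayesian learning in social networks.
\newblock \emph{Review of Economic Studies}, 78:1201--1236, 2011.

\bibitem[Arieli et~al.(2020)]{ASS}
I.~Arieli, F.~Sandomirskiy, and R.~Smorodinsky.
\newblock On social networks that support learning.
\newblock arXiv:2011.05255, 2020.

\bibitem[Bahar et~al.(2020)]{BAST}
G.~Bahar, I.~Arieli, R.~Smorodinsky, and M.~Tennenholtz.
\newblock Multi-issue social learning.
\newblock \emph{Mathematical Social Sciences}, 104:29--39, 2020.
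\newblock Statement numbers refer to arXiv:1605.02489.

\bibitem[Banerjee(1992)]{Banerjee}
A.~V. Banerjee.
\newblock A simple model of herd behavior.
\newblock \emph{Quarterly Journal of Economics}, 107:797--817, 1992.

\bibitem[Banerjee and Fudenberg(2004)]{BF}
A.~Banerjee and D.~Fudenberg.
\newblock Word-of-mouth learning.
\newblock \emph{Games and Economic Behavior}, 46:1--22, 2004.

\bibitem[Bikhchandani et~al.(1992)]{BHW}
S.~Bikhchandani, D.~Hirshleifer, and I.~Welch.
\newblock A theory of fads, fashion, custom, and cultural change as informational cascades.
\newblock \emph{Journal of Political Economy}, 100:992--1026, 1992.

\bibitem[Guo et~al.(2026)]{Guo}
W.~Guo, E.~Xiong, and J.~Gao.
\newblock Robust sequential learning in random order networks.
\newblock In \emph{Proceedings of AAMAS}, 2026. arXiv:2602.08953.

\bibitem[Lu et~al.(2024)]{Lu}
K.~Lu, J.~Chong, M.~Lu, and J.~Gao.
\newblock Enabling asymptotic truth learning in a social network.
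\newblock arXiv:2410.04317, 2024.

\bibitem[Monz\'on and Rapp(2014)]{MR}
I.~Monz\'on and M.~Rapp.
\newblock Observational learning with position uncertainty.
\newblock \emph{Journal of Economic Theory}, 154:375--402, 2014.

\bibitem[Sgroi(2002)]{Sgroi}
D.~Sgroi.
\newblock Optimizing information in the herd: guinea pigs, profits, and welfare.
\newblock \emph{Games and Economic Behavior}, 39:137--166, 2002.

\bibitem[Smith(1991)]{Smith}
L.~Smith.
\newblock \emph{Essays on Dynamic Models of Equilibrium and Learning}.
\newblock PhD thesis, University of Chicago, 1991.

\end{thebibliography}
\end{document}
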